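\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sol}{\mathrm{Sol}}

\begin{document}

\title{Split Variables and the Satisfiability Threshold\\
for Boolean Optimization Problems with Random Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We prove the satisfiability conjecture for all random Boolean problems
whose clauses are drawn from a fixed law on relations of a fixed arity and
act on uniformly chosen variables with independent symmetric signs. No
convexity is assumed. There is a constant $\alpha_c$, independent of the
size, such that the probability of satisfiability tends to $0$ at
connectivity $\alpha>\alpha_c$ and to $(1-\alpha\theta)^{1/4}$ at
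$\alpha<\alpha_c$. The explicit constant $\theta$ vanishes unless some clause
forces two variables to be equal or opposite. The threshold is the point
where the limiting ground state energy leaves zero. At every connectivity
below it, the entropy per site of the solutions of a satisfiable instance
converges as well.
\end{abstract}

\noindent{\em Key words and phrases:} optimization problems,
satisfiability threshold, multi-overlaps, thermodynamic limit.


\section{Introduction}

For the K-SAT and the $p$-XOR-SAT with even $K$ and $p$, L. De Sanctis
(\cite{lds}) expressed the free energy as an infimum over Random
Multi-Overlap Structures, following the scheme of \cite{ass}. That argument,
like the other interpolations for diluted models (\cite{fl, pt, bgt, am}),
needs the contribution of a clause to be convex in the multi-overlaps. This
leaves out a general Boolean relation, and already the $3$-XOR-SAT.
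Moreover, a free energy does not see $o(N)$ violated clauses, so it does not
say by itself whether an instance has a solution. Here we remove both
obstacles, for every Boolean problem with random signs.

The satisfiability conjecture asks for a threshold whose location does not
depend on the number $N$ of variables. For the K-SAT, Friedgut (\cite{fri})
proved sharpness around a point that may depend on $N$, and \cite{dss} settled
large $K$. All $K\geq3$ were settled recently by Carenini (\cite{car}), with
a second proof in \cite{oai1}; formulas for the threshold followed
(\cite{pan, ksat}), and \cite{zak} treats the NAE-SAT. Thresholds are also
known for particular problems such as the 2-SAT, the XOR-SAT and the
1-in-$K$ SAT (\cite{cr, ps, acim}). For general Boolean relations, Creignou
and Daud\'e (\cite{cd}) decided when the transition is sharp. As far as we
know, the convergence of its location has remained open. The limit of the
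entropy of solutions was studied by Abbe and Montanari (\cite{am}), under a
convexity hypothesis and outside a countable set of connectivities.

We allow any law on Boolean relations of a fixed arity, applied to uniformly
chosen variables with independent symmetric signs, and prove the following.
\begin{itemize}
\item The free energy and the ground state energy $u(\alpha)$ per site have a
thermodynamic limit (Theorem \ref{limit}).
\item With $\alpha_c=\sup\{\alpha:u(\alpha)=0\}$, the probability of
satisfiability tends to $(1-\alpha\theta)^{1/4}$ below $\alpha_c$ and to $0$
above it. If no clause fixes a variable and the two-variable implications are
still subcritical at $\alpha_c$, then
$u(\alpha_c+\varepsilon)=\varepsilon^{1+o(1)}$ (Theorem \ref{threshold}).
\item At every $\alpha<\alpha_c$, given satisfiability, the entropy per site
of the solutions converges to the zero temperature limit of $-\beta f$, where
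$f$ is the free energy per site (Theorem \ref{entropy}).
\end{itemize}

There are two ideas. The first is to interpolate on the variables instead of
the clauses. We split each variable in two and glue the halves back with a
random sign. Gluing is a symmetric two-body interaction, so only squares of
multi-overlaps appear, whatever the clauses are. The second is that low
energy configurations which can absorb many new clauses can be prescribed
freely on a random set of sites, apart from boundedly many of them. This is
enough to repair a violated clause.

Several ingredients are borrowed. The interpolation between random matchings
is that of \cite{bgt}, in the form given by Salez (\cite{sal}). For Gaussian
models, Chen, Issa and Mourrat (\cite{cim}) showed that symmetry of the spins
can make up for the lack of convexity; see also \cite{ho}. Simulating a
strong constraint by a batch of ordinary clauses, and measuring how long a
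formula lasts with a given number of deletions, come from the work on the
K-SAT in \cite{oai1, oai2}, with roots in \cite{am}. The one deep result we
use is the theorem of Park and Pham (\cite{pp}).


\section{Model, Notations, Definitions}

Let $\sigma\in\{\pm1\}^N$. Fix $K\geq2$ and a random relation
$R\subseteq\{\pm1\}^K$, with
\begin{equation*}
c_0=\PP(R\neq\{\pm1\}^K)>0\ .
\end{equation*}
Mixtures of different arities are included by adding idle coordinates. A
\emph{random clause} consists of a copy of $R$, uniform indices
$i_1,\ldots,i_K\in\{1,\ldots,N\}$ and symmetric signs $J_1,\ldots,J_K$, all
independent. It is satisfied if
$(J_1\sigma_{i_1},\ldots,J_K\sigma_{i_K})\in R$. We call its $K$ places
\emph{slots}.

Clauses arrive as a Poisson process of rate one, and $F_t$ is the formula at
time $t$. The model at connectivity $\alpha$ is $F_{\alpha N}$. Let
$H_t(\sigma)$ be the number of violated clauses, and
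\begin{equation*}
Z_t=Z_t(\beta)=\sum_\sigma e^{-\beta H_t(\sigma)}\ ,\qquad
U_t=\min_\sigma H_t(\sigma)\ ,\qquad
\psi_N(\alpha,\beta)=\frac1N\E\ln Z_{\alpha N}\ .
\end{equation*}
Thus $-\psi_N/\beta$ is the free energy per site. We write $\omega_t$ for the
Gibbs measure, $\Sol(F)$ for the set of solutions of $F$, and $V_e$ for the
set of configurations violating the clause $e$. The notation $\E[X;A]$ means
$\E[X\mathbf 1_A]$. Constants $C,c>0$ may change from line to line and never
depend on $N$.

The model is \emph{degenerate} if, with positive probability, $R$ is empty or
some coordinate is constant on $R$. In that case a positive fraction of the
variables lie in two clauses which cannot both hold, so $\E U_{\alpha N}\geq cN$
for each $\alpha>0$. Sections \ref{structure} and \ref{pins} and the Appendix
concern non-degenerate models only.

\begin{definition}
An \emph{implication} of $R$ is a quadruple $(j,s,j',s')$, with $j\neq j'$,
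such that every $z\in R$ with $z_j=s$ has $z_{j'}=s'$. An ordered pair
$(j,j')$ of distinct slots is \emph{locked} if $z_jz_{j'}$ is constant on
$R$. We put
\begin{equation*}
\lambda=\tfrac12\,\E\,\#\{\text{implications}\}\ ,\qquad
\theta=\E\,\#\{\text{locked pairs}\}\ .
\end{equation*}
\end{definition}

Each locked pair gives two implications, so $\theta\leq\lambda$. Both
constants vanish for the K-SAT and the XOR-SAT of arity at least three, and we
set $1/0=\infty$. Because the signs are symmetric, a given value of a variable
implies on average $\alpha\lambda$ values of other variables, and is implied
by as many.


\section{The Structure of the Model}\label{structure}

We view a formula as a bipartite multigraph on variables and clauses, with
one edge for each slot. A cycle is \emph{frustrated} if it crosses each of its
clauses through a locked pair and the resulting equations
$\sigma_i=\pm\sigma_{i'}$ are inconsistent. Let $\mathcal G_t$ be the event
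that $F_t$ has no frustrated cycle. It is necessary for satisfiability.

\begin{lemma}\label{cycles}
A connected formula with at most one cycle is satisfiable unless that cycle
is frustrated. If $\alpha\theta<1$, then
$\PP(\mathcal G_{\alpha N})\to(1-\alpha\theta)^{1/4}$.
\end{lemma}

\begin{proof}
By non-degeneracy a clause can be satisfied after any one slot has been
assigned. So a tree can be satisfied with any prescribed value at its root,
and only the cycle matters. Each clause on it induces a $2\times2$ zero-one
matrix without zero rows or columns, which therefore dominates a permutation
matrix. If one of these matrices has at least three ones, their product has at
least three nonzero entries, and so positive trace. Otherwise all the pairs
are locked, and the trace vanishes exactly when the cycle is frustrated.

The mean number of frustrated cycles with $\ell\geq1$ clauses is
\begin{equation*}
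\frac{N(N-1)\cdots(N-\ell+1)}{N^\ell}\,\frac{(\alpha\theta)^\ell}{4\ell}\ .
\end{equation*}
The mean number of intersecting pairs of cycles of bounded length is $O(1/N)$.
Hence the factorial moments of the number of short frustrated cycles converge
to Poisson ones. Long cycles are negligible since $\alpha\theta<1$, and
$\sum_\ell(\alpha\theta)^\ell/4\ell=-\frac14\ln(1-\alpha\theta)$.
\end{proof}

We now build a neighborhood in which a clause can be repaired. Fix
$\bar\alpha$ with $\bar\alpha\lambda<1$, a time $t\leq\bar\alpha N$ and an
integer $k\geq1$. Add an independent random clause $e$ to $F_t$. Each variable
$x$ that we meet receives, when first met, a label
$h_x:\{\pm1\}\to\{0,\ldots,k\}$, whose maximum we denote by $\bar h_x$. The
variables of $e$ get $h_x\equiv k$.

The variables with $\bar h_x\geq1$ are \emph{expanded}, one at a time. To
expand $x$ is to reveal all the clauses containing it that are not yet
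revealed. A new variable $y$ in such a clause $a$ gets the label
\begin{equation}\label{label}
h_y(s')=\max\Big(\{\bar h_x-1\}\cup
\{h_x(s):\ \sigma_y=s'\text{ implies }\sigma_x=s\text{ in }a\}\Big)\ ,
\end{equation}
where the implication refers to the two slots concerned. Let $\Gamma$ be the
set of revealed clauses, including $e$. Its non-expanded variables are the
\emph{legs}, and form a set $X$. The remaining clauses form the \emph{bulk},
which is a formula on all the non-expanded variables.

An expansion can be generated as follows. For each $j$, propose a Poisson
number, of mean $t/N$, of clauses with $x$ in slot $j$ and uniform variables in
the other slots. Discard those containing a previously expanded variable, or
containing $x$ in an earlier slot. The \emph{size} of the exploration is the
total number of slots of $e$ and of the proposed clauses. A \emph{collision}
is a uniformly drawn slot which falls on a variable already met. The number of
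independent cycles of $\Gamma$ is at most the number of collisions.

\begin{lemma}\label{gadget}
\begin{enumerate}
\item[(a)] The size exceeds $m$ with probability at most $Ce^{-cm}$.
\item[(b)] The size is at most $m$ and there are at least $i$ collisions with
probability at most $(m^2/N)^i$.
\item[(c)] Given the exploration, the law of the bulk is invariant under
permutations of the non-expanded variables.
\item[(d)] Suppose there is no collision. Let $\tau$ be an assignment of the
variables of $\Gamma$ which violates $e$, and let $T\subseteq X$ with
$|T|\leq k$. Then some assignment $\tau'$ agrees with $\tau$ on $T$ and
violates fewer clauses of $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Give $x$ the weight $w_x=\Lambda^{h_x(1)}+\Lambda^{h_x(-1)}$, with
$\Lambda>1$. By (\ref{label}), the mean total weight of the variables found by
expanding $x$ is at most
$(\bar\alpha\lambda+2K^2\bar\alpha/\Lambda)w_x$. For $\Lambda$ large this is at
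most $(1-c)w_x$. Thus the total weight waiting to be expanded has drift at most
$-c$ at each step. Its increments are bounded by a constant times one plus the
number of proposals, which is Poisson with bounded mean. Chernoff's bound gives
an exponential tail for the number of expansions, and then for the size.

(b) Each of the first $m$ slots is a collision with conditional probability at
most $m/N$.

(c) The bulk is the Poisson process restricted to the clauses without expanded
variables.

(d) Here $\Gamma$ is a tree, which we root at $e$. Call $x$ \emph{forced} if
$\tau_x$ is its only value compatible with $\tau|_T$ and with those clauses
below $x$ that $\tau$ satisfies. Let $n_x$ be the number of elements of $T$ at
or below $x$. We claim that a forced variable has $n_x>h_x(\tau_x)$.

A forced leg lies in $T$ and has label zero, so the claim holds for legs. If an
expanded $x$ is forced, then some clause just below it excludes $-\tau_x$, given
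the values of its forced children. By non-degeneracy it has at least one forced
child. If there is exactly one, say $y$, then $\sigma_y=\tau_y$ implies
$\sigma_x=\tau_x$, and by induction $n_x\geq n_y>h_y(\tau_y)\geq h_x(\tau_x)$.
If there are two or more, each has $n_y\geq\bar h_x$, so
$n_x\geq2\bar h_x>h_x(\tau_x)$. This proves the claim.

The variables of $e$ have $n_x\leq k$, so none is forced. Their subtrees are
disjoint. We can therefore give them values satisfying $e$, and keep all the
clauses that $\tau$ satisfied.
\end{proof}


\section{Splitting Bound and Thermodynamic Limit}

Let $H$ be any Hamiltonian on finitely many Ising spins, and let
$\mathcal A_1,\mathcal A_2$ be disjoint sets of $2N$ of its sites, $N\geq2$.
Fix $B>0$. To \emph{glue} two sites $a,b$ is to multiply the Boltzmann weight by
$\exp(-B\mathbf 1\{\sigma_a\neq J\sigma_b\})$, with a fresh symmetric sign $J$.
Choose uniformly a family of disjoint pairs, with $n_1$ pairs inside
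$\mathcal A_1$, $n_2$ pairs inside $\mathcal A_2$ and $n_3$ pairs across. Let
$\phi(n_1,n_2,n_3)$ be the expected logarithm of the partition function after
gluing them.

\begin{lemma}[Splitting Bound]\label{split}
With a universal constant $C$,
\begin{equation*}
\phi(0,0,2N)\geq\phi(N,N,0)-CBN^{2/3}\ .
\end{equation*}
\end{lemma}

\begin{proof}
Fix the pairs already glued, with their signs. Let $\omega$ be the Gibbs
measure, and $\Omega$ the product of its replicas. Gluing $a$ and $b$ changes
the logarithm of the partition function, on average over $J$, by
\begin{equation*}
\Delta_{ab}=\ln\frac{1+e^{-B}}2-\sum_{l\geq1}\frac{v^{2l}}{2l}\,
\omega(\sigma_a\sigma_b)^{2l}\ \in[-B,0]\ ,\qquad v=\tanh\frac B2\ .
\end{equation*}
Let $\bar\Delta_{ij}$ be its average over independent uniform unglued sites
$a\in\mathcal A_i$, $b\in\mathcal A_j$. Let $q^{i}_{1\cdots 2l}$ be the
multi-overlap of the unglued sites of $\mathcal A_i$, that is, the average over
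them of $\sigma_a^{(1)}\cdots\sigma_a^{(2l)}$. Then
\begin{equation*}
2\bar\Delta_{12}-\bar\Delta_{11}-\bar\Delta_{22}
=\sum_{l\geq1}\frac{v^{2l}}{2l}\,
\Omega\big((q^{1}_{1\cdots2l}-q^{2}_{1\cdots2l})^2\big)\geq0\ .
\end{equation*}
Put $r=\lceil N^{2/3}\rceil$. If each side has at least $r$ unglued sites,
excluding $a=b$ changes $\bar\Delta_{ii}$ by at most $B/r$. Adding a uniform
pair of a given kind keeps the family uniform. So in this case
\begin{equation}\label{step}
\phi(n_1,n_2,n_3+1)\geq
\frac{\phi(n_1+1,n_2,n_3)+\phi(n_1,n_2+1,n_3)}2-\frac Br\ .
\end{equation}

Let $n=2N-2r$, let $S_i$ be the number of heads in the first $i$ tosses of a
fair coin, and put $Y_i=\phi(S_i,i-S_i,n-i)$. Stop at the first time $i_*$ at
which $|2S_i-i|=r$ or $i=n$. Before this time (\ref{step}) applies, so
\begin{equation*}
Y_0\geq\E Y_{i_*}-nB/r\ .
\end{equation*}
Each gluing lowers $\phi$ by an amount between $0$ and $B$. Hence
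$Y_{i_*}\geq\phi(N,N,0)$ if $i_*=n$, and $Y_{i_*}\geq\phi(N,N,0)-2NB$ in any
case. For the same reason $\phi(0,0,2N)\geq Y_0-2rB$. Kolmogorov's inequality
gives $\PP(i_*<n)\leq n/r^2$. The total loss is at most
$B(2r+2N/r+4N^2/r^2)$.
\end{proof}

\begin{theorem}[Thermodynamic Limit]\label{limit}
For all $\alpha\geq0$ and $0<\beta<\infty$ the limits
\begin{equation*}
\psi(\alpha,\beta)=\lim_{N\to\infty}\frac1N\ln Z_{\alpha N}\ ,\qquad
u(\alpha)=\lim_{N\to\infty}\frac1NU_{\alpha N}
\end{equation*}
exist in $L^2$ and are constants. The function $\psi$ is concave in $\alpha$,
and $u$ is nondecreasing and $1$-Lipschitz.
\end{theorem}

\begin{proof}
Fix $\beta$, $g\in\{2,3\}$ and connectivities $\alpha_1,\ldots,\alpha_g$. Take
$g$ groups of $N$ variables and a doubly stochastic $g\times g$ matrix $W$.
For each $i$, take a Poisson number, of mean $\alpha_iN$, of random clauses whose
slots choose independently the group $j$ with probability $W_{ij}$, and then a
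uniform variable in it. Let $\Psi(W)$ be the expected logarithm of the
partition function. The identity matrix gives $g$ independent systems. The
constant matrix gives our model with $gN$ variables at connectivity
$\sum_i\alpha_i/g$.

Let $W'$ be obtained by replacing two columns of $W$ by their average. We claim
\begin{equation}\label{average}
\Psi(W')\geq\Psi(W)-CN^{2/3}\ln N\ .
\end{equation}
Split each variable of the two groups into two halves, and send each of its
slots to a uniformly chosen half. This gives a Hamiltonian $H$ and two sets
$\mathcal A_1,\mathcal A_2$ of $2N$ halves. Take a perfect matching of the
halves, independent of $H$, and identify its pairs through
$\sigma_a=J\sigma_b$. The signs $J$ are absorbed by the symmetric signs of the
slots. So we obtain the model $W$ if all the pairs are internal, and the model
$W'$ if they all go across.

Condition on $H$. Let $D$ be the largest number of clauses containing a given
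half, and take $B=\beta D+\ln N$. Flipping a half changes $\beta H$ by at most
$\beta D$. Hence the partition function with gluing exceeds the one with
identification by a factor between $1$ and $(1+1/N)^{2N}\leq e^2$. The degrees
are Poisson with bounded means, so $\E B\leq C\ln N$. Lemma \ref{split} now gives
(\ref{average}).

Averaging the two most distant columns at least halves the sum of the squared
distances of the columns from their mean. Starting from the identity, after
$C\ln N$ steps all entries are within $1/N$ of $1/g$. The resulting model can be
coupled to the constant one so that $O(1)$ clauses differ on average. Therefore
\begin{equation}\label{super}
\psi_{gN}\Big(\frac1g\sum_i\alpha_i,\beta\Big)\geq
\frac1g\sum_i\psi_N(\alpha_i,\beta)-CN^{-1/4}\ .
\end{equation}

Take equal connectivities and iterate. The errors are summable, so
$\psi_{2^a3^bN}\geq\psi_N-CN^{-1/4}$ for all $a,b\geq0$. The models with $N$ and
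$N+1$ variables can be coupled so that $O(1)$ clauses differ on average, whence
$|\psi_{N+1}-\psi_N|\leq C/N$. Since $\ln2/\ln3$ is irrational, the ratio of
consecutive integers of the form $2^a3^b$ tends to one. It follows that
$\liminf_{N'}\psi_{N'}\geq\psi_N-CN^{-1/4}$ for every $N$, and so $\psi_N$
converges. The limit is Lipschitz in $\alpha$, and midpoint concave by
(\ref{super}).

Finally $0\leq\ln Z_t+\beta U_t\leq N\ln2$, so $\E U_{\alpha N}/N$ converges to
$-\lim_{\beta\to\infty}\psi/\beta$. One more clause raises $U$ by $0$ or $1$ and
changes $\ln Z$ by at most $\beta$. This gives the properties of $u$ and, by the
Poincar\'e inequality for Poisson processes, variances of order $N$.
\end{proof}

We define
\begin{equation*}
\alpha_c=\sup\{\alpha\geq0:u(\alpha)=0\}\ ,\qquad
s(\alpha)=\lim_{\beta\to\infty}\psi(\alpha,\beta)\ .
\end{equation*}
For fixed $\sigma$, the energy $H_{\alpha N}(\sigma)$ is Poisson with mean at
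least $2^{-K}c_0\alpha N$, so a union bound gives $\alpha_c<\infty$. Degenerate
models have $\alpha_c=0$. For the others,
\begin{equation}\label{range}
\frac1{K(K-1)}\leq\alpha_c\leq\frac1\lambda\ .
\end{equation}
The first inequality holds because below $1/K(K-1)$ all but $o(N)$ clauses lie
in tree components. The second is proved in the Appendix.


\section{Random Pins and Persistent Clauses}\label{pins}

A \emph{pin} is a constraint $\sigma_i=s$. Given an integer $1\leq M\leq N$, let
$\Pi$ contain each of the $2N$ pins independently with probability
$\rho=M/4N$. Put
\begin{equation*}
L_0=8M(64M)^{K+1}/c_0\ ,
\end{equation*}
and let $F'$ be a fresh formula with a Poisson number of clauses of mean $L_0$.
We first show that $\Pi$ is hardly more restrictive than $F'$.

\begin{lemma}\label{replace}
Let $\nu$ be a finite measure on $\{\pm1\}^N$ and $y>0$. Then
\begin{equation*}
\PP\big(\nu(\Sol(F'))\geq y\big)\geq\tfrac12\quad\Longrightarrow\quad
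\PP\big(\nu(\Sol(\Pi))\geq K^{-8M}y\big)\geq\tfrac14\ .
\end{equation*}
\end{lemma}

\begin{proof}
Let $\varepsilon=1/64M$. A \emph{batch} is a Poisson number of clauses of mean
$\varepsilon^{-K-1}/c_0$, so $F'$ consists of $8M$ batches. Fix a measure $\nu'$
and a level $y'$. Let $b$ be the probability that a uniform pin leaves
$\nu'$-mass less than $y'$.

If $z\notin R$, a solution of the clause obeys at least one of the $K$ pins
$\sigma_{i_j}=-J_jz_j$, which are independent and uniform. So a random clause
leaves mass less than $Ky'$ with probability at least $c_0b^K$. A batch does so
with probability at least $1-\exp(-\varepsilon^{-K-1}b^K)$. This is at least
$b-\varepsilon$: the bound is trivial for $b\leq\varepsilon$, and otherwise
$e^{-1/\varepsilon}\leq\varepsilon$ suffices.

Now replace the batches by uniform pins one at a time, conditioning each time on
all the other constraints. Each replacement divides the level by $K$ and costs
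$\varepsilon$ in probability. Hence $8M$ uniform pins leave mass at least
$K^{-8M}y$ with probability at least $3/8$. A Poisson number of uniform pins, of
mean $M$, exceeds $8M$ with probability at most $1/8$. It contains each pin
independently with probability $1-e^{-M/2N}\geq\rho$.
\end{proof}

We recall the theorem of Park and Pham (\cite{pp}, Theorem 1.1). Let
$\mathcal B$ be a nontrivial increasing family of subsets of a finite set, whose
minimal members have at most $\ell$ elements, $\ell\geq2$. Let $p_c$ be the
inclusion probability at which a binomial random subset lies in $\mathcal B$
with probability $1/2$. There is a universal $K_0$ such that, for
$q\leq p_c/(K_0\ln\ell)$, some family $\mathcal C$ satisfies
\begin{equation}\label{cover}
\sum_{G\in\mathcal C}q^{|G|}\leq\frac12\ ,\qquad
\text{every member of $\mathcal B$ contains a member of $\mathcal C$.}
\end{equation}

Let $\mathcal D$ be a family of sets of pins on $n$ variables, closed under
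taking subsets, and let $\Pi_0$ be the restriction of $\Pi$ to these variables.
We identify an assignment $a$ of a set $T$ of variables with a set of pins. Given
$0<p<1$, call $a$ \emph{soft} if $\PP(a\cup\Pi_0\in\mathcal D)\geq p$. Call
$T\subseteq X$ a \emph{kernel} of $X$ if every extension to $X$ of every soft
assignment of $T$ belongs to $\mathcal D$.

\begin{lemma}\label{kernel}
Let $X$ be a uniformly random set of variables of a given size, at most $m$. For
every $k\geq0$, the probability that $X$ has no kernel of size at most $k$ is at
most
\begin{equation*}
C_k\Big(\frac{m\ln(2m)\ln(2/p)}{n\rho}\Big)^{k+1}\ ,
\end{equation*}
where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
Let $a$ be a soft assignment of a set $T$. Let $\mathcal B_a$ be the increasing
family generated by the assignments $b$ of at most $m$ variables outside $T$ with
$a\cup b\notin\mathcal D$. It does not contain the empty set, and
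$\PP(\Pi_0\notin\mathcal B_a)\geq p$.

Put $j=\lceil\log_2(2/p)\rceil$. If $\mathcal B_a$ is nonempty, its threshold
satisfies $p_c>\rho/j$. Otherwise $\Pi_0$ would dominate the union of $j$
independent samples at density $p_c$, and would avoid $\mathcal B_a$ with
probability at most $2^{-j}<p$. So (\ref{cover}) holds for some $\mathcal C_a$,
with $q=\rho/(K_0j\ln2m)$. We keep only the members of $\mathcal C_a$ contained in
a generator. They are nonempty assignments of variables outside $T$. If
$\mathcal B_a$ is empty, we take $\mathcal C_a$ empty.

Start from $T_0=\emptyset$. If $T_i\subseteq X$ is not a kernel, there are a soft
assignment $a_i$ of $T_i$ and some $G_i\in\mathcal C_{a_i}$ whose variables lie in
$X\setminus T_i$. Add these variables to $T_i$ to get $T_{i+1}$. If there is no
kernel of size at most $k$, we reach $|T_{l-1}|\leq k<|T_l|$ for some $l\leq k+1$.

Let $\varepsilon=m/nq$; we may assume $\varepsilon\leq1$. For a fixed sequence
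$(a_i,G_i)_{i<l}$,
\begin{equation*}
\PP(T_l\subseteq X)\leq(m/n)^{|T_l|}\leq\varepsilon^{k+1}\prod_{i<l}q^{|G_i|}\ .
\end{equation*}
At each step there are at most $2^k$ choices of $a_i$, and the sum over $G_i$ is
bounded by (\ref{cover}). The total is at most
$(k+1)2^{k(k+1)}\varepsilon^{k+1}$.
\end{proof}

\begin{definition}
Given $M$ and $\beta$, a clause $e$ of a formula with Gibbs measure $\omega$ is
\emph{persistent} if
\begin{equation*}
\PP_{F'}\big(\omega(V_e\cap\Sol(F'))\geq e^{-\beta/3}\big)\geq\tfrac12\ .
\end{equation*}
\end{definition}

In words, the clause is violated by low energy configurations which can absorb
many more clauses. This is very rare.

\begin{lemma}\label{rare}
Let $\bar\alpha\lambda<1$ and $A>0$. There are constants $C,C_1$ such that, for
all $1\leq M\leq N$, $\beta\geq C_1M$ and $t\leq\bar\alpha N$,
\begin{equation*}
\E[\#\{\text{persistent clauses of }F_t\};\mathcal G_t]\leq
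C(NM^{-A}+M^{-1/2})\ .
\end{equation*}
\end{lemma}

\begin{proof}
By the Mecke formula for Poisson processes, the left side is $t$ times the
probability that an added random clause $e$ is persistent and the enlarged formula
has no frustrated cycle. Explore around $e$ as in Section \ref{structure}, with $k$
to be chosen. Put $m=\lceil M^{1/10}\rceil$ and $p=2^{-k}/4m$. Choose $C_1$ so that
\begin{equation}\label{cold}
K^{8M}\leq e^{\beta/6}\ ,\qquad 2^{m+k}m\leq e^{\beta/8}\ .
\end{equation}
Let $Z$ and $\omega$ refer to the enlarged formula. Let $Z^0$ be the partition
function of the bulk, and $Z^0(P)$ its restriction to the configurations obeying a
set $P$ of pins. For $0\leq i\leq4m$ put
\begin{equation*}
y_i=Z^0e^{-\beta i/4}\ ,\qquad \mathcal D_i=\{P:Z^0(P)\geq y_i\}\ .
\end{equation*}
These families depend on the bulk only.

Suppose that the size is at most $m$, and that one of the following holds.
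\begin{enumerate}
\item[(i)] There is no collision, and for each $\mathcal D_i$ the set $X$ of legs
has a kernel of size at most $k$.
\item[(ii)] There is one collision, $\Gamma$ has no frustrated cycle, and for each
$\mathcal D_i$ the empty set is a kernel of $X$.
\end{enumerate}
We show that $e$ is then not persistent.

Assume that it is. By Lemma \ref{replace} and (\ref{cold}),
$\omega(V_e\cap\Sol(\Pi))\geq e^{-\beta/2}$ with probability at least $1/4$.
Classify the configurations in $V_e$ by the number $j\in\{1,\ldots,m\}$ of clauses
of $\Gamma$ that they violate. There is a fixed $j$ whose class contributes at least
$e^{-\beta/2}/m$ with probability at least $1/4m$. Fix this $j$.

Let $T\subseteq X$ be any set with $|T|\leq k$, and subdivide the class according to
the values on $T$. For some fixed assignment $a$ of $T$, the subclass contributes at
least $2^{-k}e^{-\beta/2}/m$ with probability at least $p$. There are at most $m$
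expanded variables, so this contribution is at most
$2^me^{-\beta j}Z^0(a\cup\Pi_0)/Z$. By (\ref{cold}),
\begin{equation}\label{soft}
\PP\big(Z^0(a\cup\Pi_0)\geq Ze^{\beta(j-5/8)}\big)\geq p\ .
\end{equation}

In particular $Ze^{\beta(j-5/8)}\leq Z^0$. Also $Z\geq Z^0e^{-\beta m}$. So there is
an $i\in\{0,\ldots,4m\}$, which does not depend on $T$, with
\begin{equation*}
Ze^{\beta(j-7/8)}<y_i\leq Ze^{\beta(j-5/8)}\ .
\end{equation*}
Now take for $T$ the kernel given by (i) or (ii) for this $\mathcal D_i$. By
(\ref{soft}) the corresponding $a$ is soft. Its subclass is nonempty, so some
assignment of the variables of $\Gamma$ extends $a$ and violates exactly $j$ clauses
of $\Gamma$, among them $e$. Hence there is an assignment $\tau'$ which extends $a$
and violates at most $j-1$ of them. This follows from Lemma \ref{gadget}(d) in case
(i), and from Lemma \ref{cycles} in case (ii). Since $T$ is a kernel,
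$Z^0(\tau'|_X)\geq y_i$. Then
\begin{equation*}
Z\geq e^{-\beta(j-1)}Z^0(\tau'|_X)>Ze^{\beta/8}\ ,
\end{equation*}
which is absurd.

It remains to add up the other cases. By Lemma \ref{gadget}(c), we may treat $X$ as a
uniform set independent of the bulk. We may take $N$ large, so that the bulk has
$n\geq N/2$ variables. The ratio in Lemma \ref{kernel} is then at most $Cm^2/M$. We
use that lemma with $k$ when there is no collision, and with $0$ when there is one.
Together with Lemma \ref{gadget}(a) and (b), the probability to be bounded is at most
\begin{equation*}
C\Big[e^{-cm}+m\Big(\frac{m^2}M\Big)^{k+1}
+\frac{m^2}N\,m\,\frac{m^2}M+\frac{m^4}{N^2}\Big]\ .
\end{equation*}
For $k$ large in terms of $A$, this is at most $C(M^{-A}+M^{-1/2}/N)$.
\end{proof}

The next lemma is the form in which we use this. If the partition function does not
fall quickly, then few clauses are violated. Put
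\begin{equation*}
\kappa=\lceil M^{1/4}\rceil\ ,\qquad L=\kappa L_0\leq CM^{K+3}\ .
\end{equation*}

\begin{lemma}\label{plateau}
Let $\bar\alpha\lambda<1$, $\bar t=\bar\alpha N$ and $A>0$. There are constants $C,C_1$
such that, for all $1\leq M\leq N$, $\beta\geq C_1M$ and $0\leq t\leq\bar t-L$,
\begin{equation}\label{warm}
\E\Big[\sum_{e\in F_t}\omega_{t+L}(V_e);\
Z_{t+L}\geq e^{-\beta/8}Z_t,\ \mathcal G_{\bar t}\Big]\leq C(NM^{-A}+M^{-1/4})\ ,
\end{equation}
and
\begin{equation}\label{frozen}
\E[U_t;\ U_{t+L}=U_t,\ \mathcal G_{\bar t}]\leq C(NM^{-A}+M^{-1/4})\ .
\end{equation}
\end{lemma}

\begin{proof}
Let $t_i=t+iL_0$, and let $F'_i$ consist of the clauses arriving in
$(t_i,t_{i+1}]$, for $0\leq i<\kappa$. Suppose that $Z_{t+L}\geq e^{-\beta/8}Z_t$, and
that $e\in F_t$ has $\omega_{t+L}(V_e)\geq e^{-\beta/8}$. Then for every $i$
\begin{equation*}
\sum_{\sigma\in V_e}e^{-\beta H_{t_{i+1}}(\sigma)}\geq
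\sum_{\sigma\in V_e}e^{-\beta H_{t+L}(\sigma)}\geq e^{-\beta/4}Z_{t_i}\ .
\end{equation*}
The configurations outside $\Sol(F'_i)$ contribute at most $e^{-\beta}Z_{t_i}$ to the
first sum. Taking $C_1\geq12$, we get
\begin{equation}\label{survive}
\omega_{t_i}(V_e\cap\Sol(F'_i))\geq e^{-\beta/3}\ ,\qquad 0\leq i<\kappa\ .
\end{equation}
By successive conditioning, the probability that (\ref{survive}) holds while $e$ is
persistent in none of the $F_{t_i}$ is at most $2^{-\kappa}$. So the left side of
(\ref{warm}) is at most
\begin{equation*}
t(e^{-\beta/8}+2^{-\kappa})+
\sum_{i<\kappa}\E[\#\{\text{persistent clauses of }F_{t_i}\};\mathcal G_{t_i}]\ .
\end{equation*}
Lemma \ref{rare}, with $A+1$ in place of $A$, gives (\ref{warm}).

If $U_{t+L}=U_t$, every ground state at time $t+L$ violates exactly $U_t$ clauses of
$F_t$, and $Z_{t+L}/Z_t$ has a positive limit as $\beta\to\infty$. So (\ref{frozen})
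follows from (\ref{warm}) by Fatou's lemma.
\end{proof}


\section{Reversed Bound, Threshold and Entropy}

A satisfiable formula has zero energy. The converse statement that we need is that
the ground state energy spends little time between $1$ and $\delta N$.

\begin{theorem}[Reversed Bound]\label{reversed}
Let the model be non-degenerate, $\bar\alpha\lambda<1$ and $0<\gamma<1$. There is a
constant $C$ such that, for all $0<\delta\leq1$,
\begin{equation*}
\limsup_{N\to\infty}\int_0^{\bar\alpha}
\PP(1\leq U_{\alpha N}\leq\delta N,\ \mathcal G_{\bar\alpha N})\,d\alpha
\leq C\delta^{1-\gamma}\ .
\end{equation*}
\end{theorem}

\begin{proof}
For an integer $1\leq r\leq N$, let $I_r$ be the set of times $t\leq\bar t$ with
$r\leq U_t<2r$. Apply (\ref{frozen}) with
\begin{equation*}
M=\lceil(N/r)^{\gamma/(K+3)}\rceil\ ,\qquad A=2(K+3)/\gamma\ .
\end{equation*}
Then $L\leq C(N/r)^\gamma$ and $M^{-A}\leq(r/N)^2$.

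The process $U_t$ is nondecreasing and takes at most $r$ values on $I_r$. So the
times in $I_r$ with $t>\bar t-L$ or $U_{t+L}>U_t$ have measure at most $(r+1)L$. At
the other times of $I_r$ we use $1\leq U_t/r$ and (\ref{frozen}). With
$c=\gamma/(4K+12)$ this gives
\begin{equation*}
\frac1N\E[|I_r|;\mathcal G_{\bar t}]\leq
C\Big[\Big(\frac rN\Big)^{1-\gamma}+\frac rN+\frac1r\Big(\frac rN\Big)^{c}\Big]\ .
\end{equation*}
The sum over the powers of two $r\leq\delta N$ is at most
$C(\delta^{1-\gamma}+N^{-c})$.
\end{proof}

\begin{theorem}[Satisfiability Threshold]\label{threshold}
For every law of $R$ with $c_0>0$, and every $\alpha>0$ different from $\alpha_c$,
\begin{equation*}
\lim_{N\to\infty}\PP(F_{\alpha N}\text{ is satisfiable})=
\begin{cases}(1-\alpha\theta)^{1/4}&\text{if }\alpha<\alpha_c\ ,\\
0&\text{if }\alpha>\alpha_c\ .\end{cases}
\end{equation*}
If the model is non-degenerate and $\alpha_c\lambda<1$, then
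$u(\alpha_c+\varepsilon)=\varepsilon^{1+o(1)}$ as $\varepsilon\downarrow0$.
\end{theorem}

\begin{proof}
Above $\alpha_c$ we have $U_{\alpha N}/N\to u(\alpha)>0$. Let
$\alpha<\bar\alpha<\alpha_c$. Then the model is non-degenerate, and
$\bar\alpha\theta\leq\bar\alpha\lambda<1$ by (\ref{range}). By monotonicity and Theorem
\ref{reversed},
\begin{equation*}
(\bar\alpha-\alpha)\limsup_{N\to\infty}
\PP(U_{\alpha N}\geq1,\ U_{\bar t}\leq\delta N,\ \mathcal G_{\bar t})
\leq C\delta^{1-\gamma}\ .
\end{equation*}
Since $u(\bar\alpha)=0$, the event $U_{\bar t}\leq\delta N$ has probability tending to
one. Letting $\delta\to0$ we get $\PP(U_{\alpha N}\geq1,\mathcal G_{\bar t})\to0$. Thus
\begin{equation*}
\PP(\mathcal G_{\bar\alpha N})-o(1)\leq\PP(U_{\alpha N}=0)\leq
\PP(\mathcal G_{\alpha N})\ .
\end{equation*}
Apply Lemma \ref{cycles} and let $\bar\alpha\downarrow\alpha$.

For the last statement fix $\bar\alpha\in(\alpha_c,1/\lambda)$, take $\varepsilon$ small,
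and put $\delta=2u(\alpha_c+\varepsilon)$. For
$\alpha_c<\alpha\leq\alpha_c+\varepsilon$ we have $1\leq U_{\alpha N}\leq\delta N$ with
probability tending to one. Theorem \ref{reversed} gives
$\varepsilon(1-\bar\alpha\theta)^{1/4}\leq C\delta^{1-\gamma}$, for any $\gamma\in(0,1)$.
On the other hand $u(\alpha_c+\varepsilon)\leq\varepsilon$, because $u$ is $1$-Lipschitz.
\end{proof}

Finally we show that below the threshold the limits $N\to\infty$ and $\beta\to\infty$
can be exchanged.

\begin{theorem}[Entropy of Solutions]\label{entropy}
For every $0<\alpha<\alpha_c$, conditionally on $F_{\alpha N}$ being satisfiable,
\begin{equation*}
\frac1N\ln|\Sol(F_{\alpha N})|\longrightarrow s(\alpha)\qquad\text{in probability.}
\end{equation*}
\end{theorem}

\begin{proof}
The conditioning event has a positive limiting probability. The upper bound follows
from $|\Sol(F_t)|\leq Z_t(\beta)$ and Theorem \ref{limit}. On $[0,\alpha_c]$ the function
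$s$ is a decreasing limit of nonnegative concave functions, so it is continuous on
$(0,\alpha_c)$.

Fix $\bar\alpha\in(\alpha,\alpha_c)$. Let $\mathcal S\subseteq\mathcal G_{\bar t}$ be the
event that $F_{\bar t}$ is satisfiable. On $\mathcal S$, for $t\leq\bar t$,
\begin{equation}\label{apriori}
0\leq\ln Z_t\leq N\ln2\ ,\qquad\omega_t(H_t)\leq N\ln2/\beta\ .
\end{equation}
The second bound holds because $\ln Z_t+\beta\omega_t(H_t)$ is the entropy of $\omega_t$.

Let $\beta_0$ be large and $\beta_0\leq\beta\leq N$. Take
$M=\lceil\beta^{1/(2K+6)}\rceil$ and $A=4K+12$. Then $\beta\geq C_1M$,
$L\leq C\sqrt\beta$ and $M^{-A}\leq\beta^{-2}$. Given the clauses present at time $t+L$,
their arrival times are independent and uniform. Therefore
\begin{equation*}
\E[\omega_{t+L}(H_{t+L});\mathcal S]=\frac{t+L}t\,
\E\Big[\sum_{e\in F_t}\omega_{t+L}(V_e);\mathcal S\Big]\ .
\end{equation*}
We integrate this over $\alpha N\leq t+L\leq\bar t$, where the prefactor is at most $2$ for
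large $N$. When $Z_{t+L}\geq e^{-\beta/8}Z_t$ we use (\ref{warm}). On $\mathcal S$ the
remaining times have measure at most $8LN\ln2/\beta$, because $\ln Z_t$ is nonincreasing
and obeys (\ref{apriori}). At those times we use the second bound in (\ref{apriori}). The
result is
\begin{equation*}
\int_{\alpha N}^{\bar t}\E[\omega_t(H_t);\mathcal S]\,dt\leq
CN^2\beta^{-3/2}+CN\beta^{-c}\ ,
\end{equation*}
with $c=1/(8K+24)$ and $C$ independent of $\beta$.

Now $\partial_\beta\ln Z_t=-\omega_t(H_t)$. On $\mathcal S$ we also have
$Z_t(N)\leq|\Sol(F_t)|+(2/e)^N\leq2|\Sol(F_t)|$. Integrating over
$\beta\in[\beta_0,N]$,
\begin{equation*}
\int_{\alpha N}^{\bar t}\E\big[\ln Z_t(\beta_0)-\ln|\Sol(F_t)|;\mathcal S\big]\,dt
\leq CN^2\beta_0^{-1/2}+o(N^2)\ .
\end{equation*}
The quantity in brackets is nonnegative. By monotonicity in $t$, it is also at least
$\ln Z_{\bar t}(\beta_0)-\ln|\Sol(F_{\alpha N})|$. Moreover
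$N^{-1}\ln Z_{\bar t}(\beta_0)\to\psi(\bar\alpha,\beta_0)\geq s(\bar\alpha)$. Markov's
inequality and $\beta_0\to\infty$ give, for every $\varepsilon>0$,
\begin{equation*}
\PP\big(N^{-1}\ln|\Sol(F_{\alpha N})|<s(\bar\alpha)-\varepsilon,\ \mathcal S\big)\to0\ .
\end{equation*}
Let $\bar\alpha\downarrow\alpha$. Then $s(\bar\alpha)\to s(\alpha)$, and by Theorem
\ref{threshold} the limiting probability that $F_{\alpha N}$ is satisfiable but
$F_{\bar t}$ is not tends to zero.
\end{proof}


\section{Conclusions}

With random signs, the multi-overlaps of split variables give the thermodynamic limit for
every Boolean relation, and that limit determines both the satisfiability threshold and
the entropy of solutions. Below $\alpha_c$ the only obstruction left is, with high
probability, a frustrated cycle, as in the 2-XOR-SAT (\cite{dr}). We have not given a
closed formula for $\alpha_c$, and we say nothing about the point $\alpha=\alpha_c$. The
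symmetry of the signs is used in an essential way, in the Splitting Bound and in Lemma
\ref{replace}. Problems without it, or with more than two values per variable, are not
covered.


\appendix

\section{Supercritical Implications}

We prove that $u(\alpha)>0$ when $\alpha\lambda>1$, which is the second inequality in
(\ref{range}). Suppose that $u(\alpha)=0$, and delete each clause independently with
probability $\eta$. For any $\delta>0$ and large $N$, the remaining formula is satisfiable
with probability at least $\eta^{\delta N}/2$. Since $\eta$ can be taken small, it is
enough to show that
\begin{equation}\label{exp}
\alpha\lambda>1\quad\Longrightarrow\quad\PP(U_{\alpha N}=0)\leq Ce^{-cN}\ .
\end{equation}

Choose $\alpha'<\alpha$ with $\alpha'\lambda>1$. We claim that, with probability
$1-Ce^{-cN}$, the formula $F_{\alpha'N}$ has a variable each of whose two values implies the
values of at least $cN$ others. A fresh clause contradicts a given assignment of $cN$
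variables with probability bounded below. So the clauses arriving after time $\alpha'N$
refute both values with probability $1-Ce^{-cN}$, and (\ref{exp}) follows.

To prove the claim we keep a set of used variables. To \emph{examine} a used variable $y$ is
to look at the clauses containing $y$ once and whose other variables are distinct and
unused. We take at most $D$ of them in order of arrival, drop any that meets an earlier one
outside $y$, and declare the variables of the remaining ones used. No variable is examined
twice, so different examinations look at disjoint parts of the Poisson process. Take $D$
large and $\varepsilon$ small. As long as at most $\varepsilon N$ variables are used, and $N$
is large, the number of new values implied by a given value of $y$ dominates a fixed bounded
random variable $\xi$ with $\E\xi>1$. By ignoring the surplus, we may take these numbers to be
independent copies of $\xi$.

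A \emph{trial} begins by declaring a new variable $x$ used and examining it. With probability
bounded below, the first clause found implies a new value when $\sigma_x=1$, and the second
one does when $\sigma_x=-1$. We accept this event with a fixed probability $p_1>0$, and
otherwise the trial fails. From the two new values we grow two branching processes with
offspring $\xi$, examining one variable of each in turn. The trial fails when either dies out,
and then another trial begins.

Ignore for a moment the bound on the used variables, and let $Y$ be the number of examinations
in a trial. Then $\PP(Y=\infty)>0$. Also $\PP(n\leq Y<\infty)\leq Ce^{-cn}$, by Chernoff's bound
for the random walk with steps $\xi-1$. Hence $\E[e^{\zeta Y};Y<\infty]<1$ for small $\zeta>0$,
and the total number of examinations before the first infinite trial has an exponential tail.
With probability $1-Ce^{-cN}$ it is at most $n_0=\lfloor\varepsilon N/2DK\rfloor$. Each
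examination uses at most $DK$ new variables, so the next trial can run for $n_0$ examinations
within the bound $\varepsilon N$. Each value of its initial variable then implies at least
$n_0/2-1$ others. This proves the claim.


\end{document}
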